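\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\simple}{\mathrm{Simple}}
\newcommand{\score}{\mathrm{Score}}

\title{Learning Simple Multi-item Auctions by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Daskalakis proved that polynomially many samples suffice to learn a simple auction with a constant fraction of the optimal revenue, when bidders are XOS over independent items. Their proof adapts the duality analysis of Cai and Zhao to inexact prices and entry fees. We give a short proof that uses only the existence of a good simple auction. We set the entry fees by backward induction on one sample, and choose the prices on a second sample. The same algorithm handles bounded and regular distributions, within the original sample bounds. We also give a direct proof of their max-min learning theorem for constrained additive bidders.
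\end{abstract}

\section{Introduction}

A seller who wants to maximize revenue needs information about her bidders. For a single item, Myerson~\cite{Myerson81} showed what she should do when she knows the distributions of their values, and later work showed that samples are nearly as useful; see e.g.~\cite{ColeR14}.

With several items, optimal auctions are complicated, and attention has turned to simple ones. Cai and Zhao~\cite{CaiZ17} showed that, for XOS bidders with independent items, one of two sequential mechanisms earns a constant fraction of the optimal revenue. The first, an RSPM, posts personalized prices and sells at most one item to each bidder. The second, an ASPE, posts anonymous prices and charges an entry fee that depends on the bidder and on the set of unsold items. Following results for special cases~\cite{MorgensternR16,GoldnerK16}, Cai and Daskalakis~\cite{CaiD17} proved that such a mechanism can be learned from polynomially many samples.

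There are two obstacles between existence and learning. An ASPE has $n2^m$ entry fees, where $n$ is the number of bidders and $m$ the number of items. Moreover, a tiny change in a price can alter one bidder's purchase, and with it the situation of every later bidder. Cai and Daskalakis therefore reopen the duality proof of~\cite{CaiZ17}, to argue that it survives rounding the prices and estimating the fees. This is their Lemma~5, whose proof they sketch. They learn the RSPM separately, through~\cite{MorgensternR16} for bounded distributions and through a sequence of convex programs for regular ones.

We know of no other proof for XOS bidders. The later methods of~\cite{GonczarowskiW18,BrustleCD20,GuoHTZ21} approach the optimal revenue, but with several bidders their multi-item mechanisms are in general neither simple nor exactly truthful. Cai, Oikonomou and Zhao~\cite{CaiOZ22} compute simple mechanisms in polynomial time. They extend the duality analysis further, and rely on~\cite{CaiD17} to work from samples.

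\paragraph{Our results.} We prove the main theorem of~\cite{CaiD17} with no duality argument, no convex program and no separate treatment of unit-demand bidders. We use three outside results: the existence theorem of~\cite{CaiZ17}, which~\cite{CaiD17} assumes in a more detailed form, and the classical inequalities of Pollard--Haussler and Dvoretzky--Kiefer--Wolfowitz (DKW). The theorem concerns sample complexity. Like the original algorithm, ours takes exponential time, and our fees, unlike theirs, also take exponential time to evaluate. We do not revisit the polynomial-time special cases in~\cite{CaiD17}.

\paragraph{Learning without Samples.} Cai and Daskalakis also consider a seller who knows each marginal only up to a small Kolmogorov distance. We reprove their theorem for constrained additive bidders in this model. Here the ideas are theirs: change one marginal at a time, and note that a bidder makes at most two different purchases as one of her values varies. We apply this observation directly to the revenue, which removes the need for single-intersecting events and total variation bounds.

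\paragraph{Roadmap and Technical Ideas.} The heart of the proof is Section~\ref{sec:capped}. As in~\cite{CaiD17}, one sample assigns entry fees to every price vector, and a second sample selects the prices. We depart from their proof in two ways.

First, we choose the fees by backward induction instead of taking medians. They then compete with \emph{every} choice of fees, so we need not know why a good ASPE is good. Second, we never round a price. We round only the amount with which the learner credits a sale, and this has no effect on the bidders. The entire backward induction then depends on the prices only through the signs of some affine functions. So it suffices to count the cells of a hyperplane arrangement in $\R^m$, using the tool in Section~\ref{sec:uc}. Section~\ref{sec:xos} deduces the main theorem, and Section~\ref{sec:maxmin} treats the max-min model.

Each tool has precedents. Backward induction on samples is standard in reinforcement learning~\cite{KearnsS98}, and has been used for single-item pricing~\cite{GuoHTZ21,JinKMS24}. Goldner and Karlin~\cite{GoldnerK16} used a sampled utility as an entry fee. Counting cells of price space follows~\cite{MorgensternR16,BalcanSV}. Our treatment of large values is in the spirit of the core-tail decomposition~\cite{LiY13,BabaioffILW14}.

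\section{Preliminaries}\label{sec:prelim}

Bidder $i\in[n]$ has a type $t_i\sim D_i$, independent of the other types, and values a bundle $B\subseteq[m]$ at $v_i(t_i,B)\ge0$, with $v_i(t_i,\emptyset)=0$. Write $D=\times_iD_i$ and $V_{ij}=v_i(t_i,\{j\})$. Let $\opt$ be the optimal expected revenue of a randomized, Bayesian truthful and individually rational mechanism.

\begin{definition}[\cite{RubinsteinW15}]
The valuations are \textbf{subadditive over independent items} if each $t_i=(t_{ij})_{j\in[m]}$ has independent coordinates $t_{ij}\sim D_{ij}$, and $v_i(t_i,B)$ is monotone and subadditive in $B$ and depends only on $(t_{ij})_{j\in B}$. They are \textbf{XOS} over independent items if, in addition, each $v_i(t_i,\cdot)$ is a maximum of additive functions. A special case is \textbf{constrained additive} valuations, where $v_i(t_i,B)=\max_{T\subseteq B,\,T\in\mathcal I_i}\sum_{j\in T}t_{ij}$ for a downward closed family $\mathcal I_i$.
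\end{definition}

\paragraph{Mechanisms.} A sequential mechanism has prices $p_{ij}\ge0$ and entry fees $\phi_i(S)\ge0$. It visits the bidders in the order $1,\dots,n$. When $S$ is the set of unsold items, bidder $i$'s \emph{favorite bundle} is the $B\subseteq S$ that maximizes $v_i(t_i,B)-\sum_{j\in B}p_{ij}$, with ties broken by a fixed order on bundles. Call the maximum $u_i(t_i,S)$. If $u_i(t_i,S)\ge\phi_i(S)$, she takes $B$ and pays $\phi_i(S)+\sum_{j\in B}p_{ij}$. Otherwise she takes nothing and pays nothing.

In an \textbf{ASPE}$(p,\phi)$, all bidders face the same price vector $p$, and we write $p(B)=\sum_{j\in B}p_j$. In an \textbf{RSPM}, the fees are zero and only bundles of size at most one are allowed. We call these two kinds of mechanism \emph{simple}. Both are dominant strategy truthful. Let $\rev(M)$ be the expected revenue of $M$, and let $\simple$ be its supremum over simple $M$.

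\begin{theorem}[\cite{CaiZ17}]\label{thm:cz}
There is an absolute constant $c_0$ such that $\opt\le c_0\cdot\simple$ whenever the valuations are XOS over independent items.\footnote{Section 2 of~\cite{CaiZ17} allows arbitrary tie-breaking between bundles, and notes that the result extends from discrete to continuous distributions.}
\end{theorem}

\paragraph{Distribution Access Models.} A \emph{sample} is a profile of valuations drawn from $D$. The distributions are \emph{bounded} if every $V_{ij}$ lies in a known interval $[0,H]$. They are \emph{regular} if every $V_{ij}$ has a positive density on an interval and a nondecreasing virtual value. Its revenue curve $q\mapsto qF^{-1}(1-q)$ is then concave, where $F$ is its cdf. In the \emph{max-min} model there are no samples from $D$. The seller is given distributions $\hat D_{ij}$ with $\|D_{ij}-\hat D_{ij}\|_K\le\epsilon$, meaning that the two cdfs differ by at most $\epsilon$ everywhere.

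\section{Summary of Our Results}

We prove the following two theorems, which contain Theorems 9 and 4 of~\cite{CaiD17}, respectively. Throughout, $\xi,\delta\in(0,1)$.

\begin{theorem}[Sample-based Learning]\label{thm:main}
Suppose the valuations are XOS over independent items. With probability at least $1-\delta$, we can learn an RSPM or ASPE whose revenue is at least
\begin{itemize}
\item $\frac{\opt}{4c_0}-\xi H$, from $O\big((\frac{mn}{\xi})^2(m+\log\frac{n}{\xi\delta})\big)$ samples, if the distributions are bounded;
\item $\frac{\opt}{328c_0}$, from $O\big(m^2n^2(m+\log\frac n\delta)\big)$ samples, if the distributions are regular.
\end{itemize}
\end{theorem}

\begin{theorem}[Max-min Learning]\label{thm:maxmin}
Suppose the valuations are constrained additive over independent items. Given $\hat D=\times_{i,j}\hat D_{ij}$ on $[0,H]^{nm}$, we can choose an RSPM or ASPE whose revenue is at least $\frac{\opt}{2c_0}-\frac32\epsilon nm^2H$ under every $D=\times_{i,j}D_{ij}$ on $[0,H]^{nm}$ with $\|D_{ij}-\hat D_{ij}\|_K\le\epsilon$ for all $i,j$.
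\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c||c|c}
\hline\hline
Distributions & Cai and Daskalakis~\cite{CaiD17} & Theorem~\ref{thm:main}\\
\hline
bounded & $(\frac{mn}{\xi})^2(m\log\frac{m+n}{\xi}+\log\frac1\delta)$ & $(\frac{mn}{\xi})^2(m+\log\frac{n}{\xi\delta})$\\
regular & $\max\{m,n\}^2m^2n^2(m\log(m+n)+\log\frac1\delta)$ & $m^2n^2(m+\log\frac n\delta)$\\
\hline
\end{tabular}
\caption{Sample complexity for XOS bidders, up to constant factors.}
\end{table}

\section{Uniform Convergence for Sign-determined Functions}\label{sec:uc}

We first put a standard bound in the form that we need. We write $\hE f$ for the average of $f$ over $K$ i.i.d.\ samples, and $\E f$ for its expectation.

\begin{definition}
A family of functions $\{f_\theta\}_{\theta\in\R_{\ge0}^d}$ is \textbf{$(d,N)$-determined} if, for every input $z$, there are at most $N$ affine functions of $\theta$ whose signs in $\{-,0,+\}$ determine the value $f_\theta(z)$.
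\end{definition}

\begin{lemma}\label{lem:uc}
There is an absolute constant $C$ with the following property. Consider a $(d,N)$-determined family with values in $[0,R]$, and let $\alpha,\gamma\in(0,1)$ and $\nu\in(0,1]$. If $K\ge\frac{C}{\alpha^2\nu}\big(d\log(2KN)+\log\frac1\gamma\big)$, then with probability at least $1-\gamma$ every $f$ in the family satisfies
\[
|\E f-\hE f|\le\alpha\,(\E f+\hE f+\nu R).
\]
\end{lemma}

\begin{proof}
Suppose a family of $[0,R]$-valued functions has at most $\Pi$ distinct restrictions to any $2K$ inputs. The Pollard--Haussler inequality~\cite[Theorem 3]{Haussler92} bounds the probability that some $f$ violates the display by $4\Pi\exp(-c\alpha^2\nu K)$, for an absolute constant $c>0$.\footnote{Its measurability hypothesis holds, since our families are jointly measurable in the parameter and the input.} Now $\ell$ affine functions on $\R^d$ have at most $(2\ell+1)^d$ sign patterns. This follows by induction, since a new hyperplane adds at most two cells for each old cell that it meets. So we may take $\Pi=(4KN+1)^d$.
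\end{proof}

\section{Arbitrary Valuations: Learning the Capped Revenue}\label{sec:capped}

In this section we assume only that the bidders are independent. Fix $L>0$. If a bidder takes $B$ and pays $x$, her \emph{capped payment} is $\min\{x,L|B|\}$. Let $\rev^L(M)$ be the expected sum of the capped payments in $M$, and let $\simple^L$ be its supremum over simple $M$. Our goal is to compete with $\simple^L$.

Let $G$ be the set of multiples of $\xi L/m$ in $[0,mL]$. A bidder's \emph{score} is her capped payment rounded down to $G$. The score of a mechanism on a type profile is the sum of the bidders' scores. It lies in $[0,mL]$, and we denote its expectation by $\score(M)$. At most $m$ bidders take a nonempty bundle, so
\begin{equation}\label{eq:score}
\rev^L(M)-\xi L\le\score(M)\le\rev(M).
\end{equation}

We draw two independent samples, each of size
\[
K=\big\lceil C_1(mn/\xi)^2\Lambda\big\rceil,\qquad\text{where }\Lambda=m+\log\tfrac{n}{\xi\delta}.
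\]
Every use of Lemma~\ref{lem:uc} will have $R=mL$ and $\frac{d}{\alpha^2\nu}\le9(mn/\xi)^2$, with $\log N$ and $\log\frac1\gamma$ both $O(\Lambda+\log K)$. As $\log K=O(\Lambda+\log C_1)$, its hypothesis on $K$ holds once $C_1$ is a large enough absolute constant.

\subsection{Entry Fees: backward induction on the first sample}

Let $s^1,\dots,s^K$ be the first sample, and let $p\in\R_{\ge0}^m$ be any price vector. Set $W_{n+1}\equiv0$. For $i=n,\dots,1$ and $S\subseteq[m]$, define
\begin{equation}\label{eq:dp}
g_{i,S,e}(t_i)=\sigma+W_{i+1}(S'),\qquad\quad
W_i(S)=\max_{e\ge0}\ \frac1K\sum_{k=1}^Kg_{i,S,e}(s_i^k).
\end{equation}
Here $\sigma$ is bidder $i$'s score and $S'$ is the set she leaves unsold, when she has type $t_i$ and faces the set $S$, the prices $p$ and the fee $e$. By induction, $g_{i,S,e}$ and $W_i(S)$ lie in $[0,L|S|]$.

The maximum is attained at one of $K+1$ \emph{candidates}: the sampled utilities $e_k=u_i(s_i^k,S)$ for $k\in[K]$, and $e_0=1+\max_{i',k,B}v_{i'}(s_{i'}^k,B)$. Indeed, a fee that no sampled type accepts is equivalent to $e_0$. Any other fee can be raised to the least sampled utility that is at least as large, which changes no sampled purchase and lowers no score.

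Let $\phi^p_i(S)$ be the maximizing candidate of least index, and let $M_p=\text{ASPE}(p,\phi^p)$.

\begin{lemma}\label{lem:fees}
Fix any mechanism $M=\text{ASPE}(p,\phi)$. With probability at least $1-\delta/3$ over the first sample,
\[
\score(M_p)\ge\score(M)-2\xi L.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $S$, and condition on the sampled types of bidders $i+1,\dots,n$. This fixes $W_{i+1}$, while $s_i^1,\dots,s_i^K$ remain i.i.d.\ from $D_i$. If type $t_i$ has favorite bundle $B$, then $g_{i,S,e}(t_i)$ is determined by the signs of $e-u_i(t_i,S)$ and of $e+p(B)-a$ for $a\in G$. So $\{g_{i,S,e}\}_{e\ge0}$ is $(1,|G|+1)$-determined. Apply Lemma~\ref{lem:uc} with $\alpha=\frac{\xi}{3mn}$, $\nu=1$ and $\gamma=\frac{\delta}{3n2^m}$, and take a union bound over $i$ and $S$. With probability at least $1-\delta/3$,
\[
|\E g_{i,S,e}-\hE g_{i,S,e}|\le\xi L/n\qquad\text{for all }i,S,e.
\]

For either $M$ or $M_p$, let $U_i(S)$ be the expected total score of bidders $i,\dots,n$ when bidder $i$ faces $S$. Independence of the bidders gives $U_i(S)=\E[\sigma+U_{i+1}(S')]$, with $U_{n+1}\equiv0$. Write $g=g_{i,S,e}$, where $e$ is the fee that the mechanism charges at $(i,S)$. Then
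\[
U_i(S)-W_i(S)=\big(\E g-\hE g\big)+\big(\hE g-W_i(S)\big)+\E\big[U_{i+1}(S')-W_{i+1}(S')\big].
\]
The first term has absolute value at most $\xi L/n$. The second is at most zero for $M$, and equals zero for $M_p$. Induction on $i=n,\dots,1$ gives $\score(M)\le W_1([m])+\xi L$ and $\score(M_p)\ge W_1([m])-\xi L$.
\end{proof}

\subsection{Prices: empirical maximization on the second sample}

The mechanism $M_p$ has exponentially many fees, but once the first sample is fixed they are all functions of $p$. The next lemma shows that they do not cause overfitting.

\begin{lemma}\label{lem:signs}
Fix the first sample. As functions of the type profile, the scores of the mechanisms $M_p$ form an $(m,N)$-determined family, and the scores of the RSPMs form an $(nm,N)$-determined family, where $\log N=O(\Lambda+\log K)$.
\end{lemma}

\begin{proof}
Fix a profile $t$. Let $A$ consist of the elements of $G$, the number $e_0$, and all the values $v_i(t_i,B)$ and $v_i(s_i^k,B)$. This set does not depend on $p$, and $|A|\le m^2/\xi+2+n(K+1)2^m$. Suppose we know the outcome ($<$, $=$ or $>$) of every comparison
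\begin{equation}\label{eq:compare}
a-p(B)\quad\text{versus}\quad a'-p(B'),\qquad\quad a,a'\in A,\quad B,B'\subseteq[m].
\end{equation}
Then, for every $i$ and $S$, we know in turn:
\begin{enumerate}
\item the favorite bundle of each of the types $t_i,s_i^1,\dots,s_i^K$;
\item an expression $a'-p(B')$ for each candidate fee, with $B'=\emptyset$ in the case of $e_0$;
\item which of these types accept which candidates;
\item the score of each resulting sale, since the payment $a'-p(B')+p(B)$ is at least $a\in G$ exactly when $a'-p(B')\ge a-p(B)$.
\end{enumerate}
These data are all that~\eqref{eq:dp} uses when we maximize over the candidates. So they determine every $W_i(S)$ and the index of every chosen fee. They therefore determine the purchases and the score of $M_p$ on $t$.

For an RSPM, make the comparisons~\eqref{eq:compare} with each bidder's own price vector in place of $p$. They determine her favorite bundle from every set, and its score. Thus $n(2^m|A|)^2$ affine functions suffice for either family.
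\end{proof}

Our algorithm outputs a mechanism $\hat M$ with the highest average score on the second sample, among all the $M_p$ and all RSPMs. By Lemma~\ref{lem:signs} this is a finite search, with one choice of prices from each cell of a hyperplane arrangement.

\begin{theorem}\label{thm:capped}
For independent bidders with arbitrary valuations, the algorithm uses $2K$ samples, and with probability at least $1-\delta$,
\[
\rev(\hat M)\ge\tfrac14\,\simple^L-2\xi L.
\]
\end{theorem}

\begin{proof}
Fix a simple $M$ with $\rev^L(M)\ge\simple^L-\xi L$. Let $M'=M$ if $M$ is an RSPM, and let $M'=M_p$ if $M$ is an ASPE with prices $p$. By~\eqref{eq:score} and Lemma~\ref{lem:fees}, $\score(M')\ge\simple^L-4\xi L$ with probability at least $1-\delta/3$.

Condition on the first sample. Apply Lemma~\ref{lem:uc} to the two families of Lemma~\ref{lem:signs}, with $\alpha=1/3$, $\nu=\xi/m$ and $\gamma=\delta/3$. With probability at least $1-2\delta/3$ over the second sample, every $f$ in either family satisfies
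\[
\E f\le2\,\hE f+\xi L/2\qquad\text{and}\qquad\hE f\le2\,\E f+\xi L/2.
\]
The average score of $\hat M$ is at least that of $M'$, so $\score(M')\le4\,\score(\hat M)+\frac32\xi L$. The theorem follows because $\rev(\hat M)\ge\score(\hat M)$.
\end{proof}

\section{XOS Valuations}\label{sec:xos}

To prove Theorem~\ref{thm:main}, it remains to choose the cap $L$.

\subsection{XOS Valuations: sample access to bounded distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}, bounded case]
A bidder who takes $B$ pays at most $v_i(t_i,B)\le H|B|$. Hence $\simple^H=\simple\ge\opt/c_0$. Apply Theorem~\ref{thm:capped} with $L=H$, and with $\xi/2$ in place of $\xi$.
\end{proof}

\subsection{XOS Valuations: sample access to regular distributions}

Here a quantile of the largest single-item value takes the place of the upper bound $H$.

\begin{lemma}\label{lem:tail}
Suppose the valuations are subadditive over independent items, the distributions are regular, and $\frac14\le\Pr[\max_{i,j}V_{ij}>H]\le\frac12$. Then
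\[
H\le4\,\simple^{3H}\qquad\text{and}\qquad\simple\le\simple^{3H}+10H.
\]
\end{lemma}

\begin{proof}
The RSPM with all prices equal to $H$ makes a sale whenever some $V_{ij}>H$. This gives the first inequality.

For the second, let $q_{ij}=\Pr[V_{ij}>H]$, $Y_{ij}=V_{ij}\ind[V_{ij}>H]$ and $Y_i=\sum_jY_{ij}$. Since $\prod_{i,j}(1-q_{ij})\ge\frac12$, we have $q_{ij}\le\frac12$ and $\sum_{i,j}q_{ij}\le\ln2<1$. We claim that for all $x>0$,
\begin{equation}\label{eq:tails}
x\Pr[Y_{ij}\ge x]\le2Hq_{ij}\qquad\text{and}\qquad x\Pr[Y_i\ge x]\le4H\sum_jq_{ij}.
\end{equation}
The first bound is standard (cf.~\cite{CaiD11}). It is clear if $x\le H$ or if $q:=\Pr[V_{ij}\ge x]$ is zero. Otherwise $0<q\le q_{ij}$, and the revenue curve of $V_{ij}$ equals $xq$ at $q$ and $Hq_{ij}$ at $q_{ij}$. The curve is concave and nonnegative on $[q,1]$, so $Hq_{ij}\ge(1-q_{ij})\,xq\ge xq/2$.

For the second bound, let $Z_{ij}$ count the items $k\ne j$ with $Y_{ik}>0$. It is independent of $Y_{ij}$ and has mean at most $1$. If $Y_i\ge x$, then the largest summand satisfies $Y_{ij}\ge x/(1+Z_{ij})$. Conditioning on $Z_{ij}$ and using the first bound gives $x\Pr[Y_i\ge x]\le\sum_j2Hq_{ij}\,\E[1+Z_{ij}]$, which proves~\eqref{eq:tails}.

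Now take any simple $M$, and suppose bidder $i$ pays the fee $e$ and takes $B$. For $j\in B$, optimality of $B$ and subadditivity give $p_{ij}\le v_i(t_i,B)-v_i(t_i,B\setminus\{j\})\le V_{ij}$. So either $p_{ij}\le H$ or $Y_{ij}\ge p_{ij}$. Similarly $e\le v_i(t_i,B)\le H|B|+Y_i$, so either $e\le2H|B|$ or $Y_i\ge e/2$. Her payment therefore exceeds $3H|B|$ by at most
\[
e\cdot\ind[Y_i\ge e/2]+\sum_jp_{ij}\cdot\ind[Y_{ij}\ge p_{ij}].
\]
The fee she is offered depends only on earlier bidders, so it is independent of $t_i$. By~\eqref{eq:tails}, the display has expectation at most $(8+2)H\sum_jq_{ij}$. Summing over $i$ gives $\rev(M)\le\rev^{3H}(M)+10H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, regular case]
Draw $O(\log\frac2\delta)$ samples, and let $H$ be the least point at which the empirical cdf of $\max_{i,j}V_{ij}$ reaches $5/8$. By the DKW inequality~\cite{DKW56}, with probability at least $1-\delta/2$ this cdf is everywhere within $1/8$ of the true one. The true cdf is continuous, so $H$ then satisfies the hypothesis of Lemma~\ref{lem:tail}. In particular, $\simple\le41\,\simple^{3H}$.

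Apply Theorem~\ref{thm:capped} to fresh samples, with $L=3H$, $\xi=1/200$ and failure probability $\delta/2$. By Lemma~\ref{lem:tail} and Theorem~\ref{thm:cz},
\[
\rev(\hat M)\ \ge\ \frac{\simple^{3H}}4-\frac{3H}{100}\ \ge\ \frac{\simple^{3H}}8\ \ge\ \frac{\simple}{328}\ \ge\ \frac{\opt}{328c_0}.\qedhere
\]
\end{proof}

The XOS property entered only through Theorem~\ref{thm:cz}. For valuations that are subadditive over independent items, that theorem holds with $O(\log\log m)$ in place of $c_0$~\cite{DuttingKL20}, and hence so does Theorem~\ref{thm:main}.

\section{Constrained Additive Valuations: Direct Access to Approximate Distributions}\label{sec:maxmin}

This section does not use Sections~\ref{sec:uc}--\ref{sec:xos}. Subscripts indicate the distribution of the types.

\begin{lemma}\label{lem:jump}
In the setting of Theorem~\ref{thm:maxmin}, every simple $M$ satisfies $|\rev_D(M)-\rev_{\hat D}(M)|\le\epsilon nm^2H$.
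\end{lemma}

\begin{proof}
Fix every coordinate of the type profile except $x=t_{ij}$. This fixes the set that bidder $i$ faces. Each of her options $o$, whether an allowed bundle or staying out, has utility $\max\{a_o,b_o+x\}$ for constants $a_o$ and $b_o$, where $b_o$ may be $-\infty$. Let $a=\max_oa_o$ and $b=\max_ob_o$. Her optimal options are those with $a_o=a$ when $b+x<a$, those with $b_o=b$ when $b+x>a$, and the union of these two sets at equality.

She breaks ties by a fixed order, with staying out last. So she makes one choice below the threshold, one choice above it, and one of these two at it. Later bidders are affected only through her choice. Thus, as a function of $x\in[0,H]$, the total revenue is a step function with at most one jump, and with values in $[0,mH]$.

Replacing $D_{ij}$ by $\hat D_{ij}$ changes the probability of any half-line by at most $\epsilon$. It therefore changes the expected revenue by at most $\epsilon mH$. Replace the $nm$ marginals one at a time.
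\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxmin}]
Choose a simple $M$ with $\rev_{\hat D}(M)\ge\frac12\simple_{\hat D}$. This choice depends only on $\hat D$.\footnote{If we can only sample from $\hat D$, Theorem~\ref{thm:capped} with $L=H$ finds a mechanism that serves equally well, up to constant factors and an arbitrarily small additive loss and failure probability.} Let $\Delta=\epsilon nm^2H$. Using Lemma~\ref{lem:jump} twice and then Theorem~\ref{thm:cz},
\[
\rev_D(M)\ \ge\ \tfrac12\simple_{\hat D}-\Delta\ \ge\ \tfrac12\simple_D-\tfrac32\Delta\ \ge\ \frac{\opt}{2c_0}-\tfrac32\Delta.\qedhere
\]
\end{proof}

\end{document}
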